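# Spherical Thresholding: A Short Proof That *k* ln *n* Greedy Spheres Attain the Optimal *k*-Center Radius for *n* ≥ 3 Cells

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sketching algorithm Sphetcher of Do et al. (2020) rests on one guarantee: if $k$ spheres of a given radius cover $n$ cells, the greedy algorithm covers them with at most $k\ln n$ spheres of that radius. The original proof cites the greedy approximation ratio. The textbook proof of that ratio, however, gives only $\lceil k\ln n\rceil$, and the unrounded bound can fail for general set systems. Here, we give a short, self-contained proof of the unrounded guarantee for the exact greedy rule, every $k$, every $n\ge3$, and arbitrary tie breaking. The condition $n\ge3$ is necessary. A single chain of inequalities handles all runs of at least four steps, and symmetry of the distance settles the remaining case.

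## INTRODUCTION

A *sketch* is a small set of cells that comes close to every cell of a large single-cell dataset (Hie et al., 2019). Do et al. (2020) construct sketches by combining thresholding (Hochbaum and Shmoys, 1986) with greedy set cover (Johnson, 1974; Lovász, 1975). Their main guarantee, Theorem 1, states that a budget of $k\ln n$ cells suffices to match the best radius attainable with $k$ cells.

The simplest analysis of greedy set cover that we know observes that $t$ steps leave at most $n(1-1/k)^t<ne^{-t/k}$ elements uncovered (see Young, 1995). It yields $\lceil k\ln n\rceil$ sets, one more than the budget allows. Charging arguments, including the recent short proof of Dijkstra et al. (2026), give $k(1+\ln s)$ for sets of size at most $s$, which can also exceed the budget.

Two sharper results imply most cases of the theorem. The ratio $\ln n-\ln\ln n+0.78$ of Slavík (1997) suffices for $n\ge9$ but needs a much longer analysis. Closest to our approach is the standard bound $k(1+\ln(n/k))$, recorded for example in Cui (2007, Lemma 1). It can be proved by counting the last $k$ steps separately, and it suffices for $k\ge3$.

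Here, we prove the whole theorem directly. The contraction by $1-1/k$ and the idea of stopping before the end of the run come from these earlier analyses. Our contribution is the way the estimate is finished. We stop exactly two steps early and double two of the factors before comparing them with exponentials.

## RESULTS

### Overview of the Proof

A greedy run of $t\ge4$ steps still has two uncovered cells after step $t-2$. With $q=1-1/k$, the inequality $y\le e^{y-1}$ turns this observation into

$$8\le n(2q)^2q^{t-4}\le ne^{2-t/k}.$$

Since $e^2<8$, we get $t<k\ln n$. Among shorter runs, only $k=2$, $t=3$, $n\le4$ could violate the bound. In that situation the spheres would partition the dataset, making the greedy cover optimal (Theorem 1, Transparent Methods).

### The Small Cases Are Real Obstacles

The sets $\{1,2\}$, $\{3,4\}$, $\{2,3\}$ contain a cover of size two. A greedy run that starts with $\{2,3\}$ uses $3>2\ln4$ sets. Any proof of the full theorem must therefore use some property of spheres, and ours uses symmetry.

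The theorem also needs $n\ge3$, which Do et al. leave implicit. For $n\le2$ distinct cells and $k=n$, the optimal radius is zero, while the budget $k\ln n$ is smaller than $n$.

### The Estimate Extends to the Faster Variants

Our inequality does not require $k$ to be an integer. It therefore bounds by $\max\{3,pk\ln n\}$ the length of any run whose choices are within a factor $p$ of the best (Corollary 2). We also derive guarantees for binary search and, for distinct Euclidean points with $k<n$ and $k\ln n\ge3$, for grid sampling (Corollaries 3 and 4). The latter corrects the constant in Theorem 2 of Do et al., which is false as printed.

## DISCUSSION

Apart from the case of at most four cells, the proof needs only the pigeonhole principle, $y\le e^{y-1}$, and $e^2<8$. It uses no prices, harmonic sums, rounding, or cited approximation ratio.

The shortest alternative that we can assemble from earlier results has three parts: the bound $k(1+\ln(n/k))$ for $k\ge3$, a separate halving estimate for $k=2$, and a check of the small cases. Our inequality replaces the first two parts by one line.

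### Limitations of the Study

The simplification is modest, and it concerns the theorem with its stated budget $k\ln n$. We have not found a proof shorter than the textbook argument for the weaker budget $\lceil k\ln n\rceil$.

Theorem 1 concerns the exact greedy rule, whose ratio the original proof invokes. It can fail for the disk-friendly variant, as shown below. We do not revisit the separate result of Do et al. on random perturbations.

## TRANSPARENT METHODS

### Sketching as a *k*-center problem

Let $X$ be a set of $n$ cells with a distance $d\ge0$ satisfying $d(x,x)=0$ and $d(x,y)=d(y,x)$. Except in the section on grids, we do not need the triangle inequality, so Pearson correlation distance is allowed.

For a nonempty sketch $Y\subseteq X$ and an integer $1\le k\le n$, define the Hausdorff distance and the optimal radius by

$$d_H(Y,X)=\max_{x\in X}\min_{y\in Y}d(x,y),\qquad L^*=\min_{|Y|=k}d_H(Y,X).$$

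The *sphere* of radius $L$ around $x\in X$ is $S_x=\{y\in X: d(x,y)\le L\}$. Thus $d_H(Y,X)\le L$ exactly when the spheres centered in $Y$ cover $X$.

### The thresholding guarantee

Given $L$, the greedy algorithm repeatedly selects a sphere of radius $L$ with the most uncovered cells, until none remain. Ties may be broken in any way. Write $\mathrm{Greedy}(L)$ for the set of selected centers, and put

$$\widetilde L(b)=\min\{L\ge0:|\mathrm{Greedy}(L)|\le b\}.$$

**Theorem 1.** *Let $n\ge3$ and $1\le k\le n$. Then $|\mathrm{Greedy}(L)|\le k\ln n$ for every $L\ge L^*$. In particular, $\widetilde L(k\ln n)\le L^*$.*

*Proof.* Put $t=|\mathrm{Greedy}(L)|$ and $q=1-1/k$. Some $k$ spheres cover $X$, so at every step one of them contains at least a $1/k$ fraction of the uncovered cells. Each greedy step therefore leaves at most a fraction $q$ of those cells uncovered.

Suppose $t\ge4$. Each of the last two steps covers a new cell, so $2\le nq^{t-2}$. Multiply by $4$ and apply $y\le e^{y-1}$ to $y=2q$ and $y=q$:

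$$8\;\le\;n\,(2q)^2\,q^{t-4}\;\le\;n\,e^{2-4/k}\,e^{-(t-4)/k}\;=\;e^2\,n\,e^{-t/k}.\tag{1}$$

As $e^2<8$, this gives $t<k\ln n$.

A counterexample must therefore have $k<k\ln n<t\le3$. Since $k=1$ forces $t=1$, it has $k=2$, $t=3$, and $n<e^{3/2}<5$. The first selected sphere, which is a largest one, then has at most $n-2\le2$ cells. By symmetry, $S_x=\{x,y\}$ now implies $S_y=\{x,y\}$, so the distinct spheres partition $X$. Every cover uses all of them, and the greedy algorithm selects each once. Hence $t\le k$, a contradiction. □

This completes the proof of the main theorem. The remaining sections contain consequences.

### Approximate choices and binary search

For $p\ge1$, call a run *$p$-greedy* if each selected set covers at least $1/p$ times as many new elements as the best available set. The run stops when all elements are covered.

**Corollary 2.** *If a family of subsets of an $n$-element set contains a cover of size at most $k$, every $p$-greedy run selects at most $\max\{3,pk\ln n\}$ sets.*

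*Proof.* Each step leaves at most a fraction $1-1/(pk)$ of the uncovered elements. For a run of at least four steps, apply (1) with $pk$ in place of $k$. □

The disk-friendly algorithm of Cormode et al. (2010), with parameter $p>1$, is $p$-greedy. It processes levels $j$ in decreasing order, and accepts sets with at least $p^j$ uncovered elements once every set has fewer than $p^{j+1}$.

For this algorithm, some loss relative to Theorem 1 is unavoidable. Take $X=\{0,1,2\}\subset\mathbb R$, $k=1$, and $p=2$. At radius $L^*=1$, the algorithm may select $\{0,1\}$ first and so use $2>\ln3$ spheres. Every smaller radius requires three spheres.

In practice the radius is found by binary search. Call a radius *accepted* if its greedy cover has size at most $k\ln n$. Start with the interval $[0,\max_{x,y}d(x,y)]$. An accepted midpoint replaces the upper endpoint, and a rejected midpoint replaces the lower one. When the interval has length at most $\varepsilon>0$, return the sketch for the upper endpoint.

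**Corollary 3.** *For $n\ge3$, this search with the exact greedy rule returns at most $k\ln n$ cells with Hausdorff distance at most $L^*+\varepsilon$. If no pairwise distance lies in $(L^*,L^*+\varepsilon]$, the Hausdorff distance is at most $L^*$.*

*Proof.* By Theorem 1, every radius $L\ge L^*$ is accepted. Hence the upper endpoint is always accepted and the lower endpoint never exceeds $L^*$. This proves the first claim. The second follows because the Hausdorff distance of a sketch is one of the pairwise distances. □

This argument does not assume that $|\mathrm{Greedy}(L)|$ is monotone in $L$.

### Grid sampling

Let $X\subset\mathbb R^m$ consist of distinct points under the Euclidean distance. Let $L_{\min}$ and $L_{\max}$ be the smallest and largest distances between distinct points. Fix $\varepsilon>0$ and put $\rho=1+\varepsilon+\varepsilon^2$.

The hybrid algorithm of Do et al. tries $L=(1+\varepsilon)^iL_{\min}$ for $i=0,1,\dots$, up to the first value that is at least $L_{\max}$. For each $L$, it keeps one representative from every occupied box of a grid with side length $\varepsilon L/\sqrt m$. It then covers $X$ greedily by spheres of radius $\rho L$ centered at representatives, obtaining a sketch $Y(L)$. Let $\hat L$ be the smallest tried value with $|Y(L)|\le k\ln n$.

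**Corollary 4.** *In this setting, if $k<n$ and $k\ln n\ge3$, then*

$$\hat L\le(1+\varepsilon)L^*\qquad\text{and}\qquad d_H(Y(\hat L),X)\le\rho(1+\varepsilon)L^*.$$

*Proof.* Since $k<n$, we have $L_{\min}\le L^*\le L_{\max}$. Some tried $L$ therefore lies in $[L^*,(1+\varepsilon)L^*]$. Replacing each optimal center by the representative of its box moves it by at most $\varepsilon L$. Thus at most $k$ representatives cover $X$ within radius $L^*+\varepsilon L\le\rho L$. Corollary 2 with $p=1$ gives $|Y(L)|\le k\ln n$, so $\hat L\le L$. By construction, $d_H(Y(\hat L),X)\le\rho\hat L$. □

Moving centers to representatives is the argument of Do et al., and their proof likewise bounds $\hat L$. The statement of their Theorem 2, however, bounds the Hausdorff distance by $(1+\varepsilon)L^*$, without the factor $\rho$.

For a counterexample, take $X=\{0,1,2,3,4\}\subset\mathbb R$, $k=2$, and $\varepsilon=3/4$, so that $L^*=1$. At the first value $L=1$, every point is a representative and the spheres have radius $37/16$. Only the sphere centered at $2$ covers all five points. The algorithm therefore returns $\{2\}$, whose Hausdorff distance is $2>7/4=(1+\varepsilon)L^*$.
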